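# The splitting probability for zero sets of Gaussian random SU(m+1) polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m\ge2$ and $0<r<R$. Intersect the zero set of a Gaussian random SU($m+1$) polynomial of large degree $N$ with the ball of radius $R$. We prove that the probability that two different components reach the ball of radius $r$ lies between $e^{-CN^m}$ and $e^{-cN^m}$. For $k$ such components, $2\le k\le N$, the exponent has order $kN^m$. These bounds come from a two-sided estimate for the volume lying outside the largest component. The same estimates hold after rescaling, and imply that the zero set of the flat Gaussian entire function on $\mathbb C^m$, $m\ge 2$, is almost surely connected.

## 1. Introduction and notation

A *splitting* is the event in which the zero set of a Gaussian random holomorphic function of $m\ge2$ variables enters a given ball in two pieces that cannot be joined within a larger ball. The rare event that has received most attention is a different one, the hole. Sodin and Tsirelson [ST] found the order of the hole probability for the flat Gaussian entire function on $\mathbb C$. Zrebiec did so on $\mathbb C^m$ [Z1] and for SU($m+1$) polynomials [Z2], where holes and large deviations of the volume of the zero set have exponent of order $N^{m+1}$. This was extended to positive line bundles in [SZZ], and Zhu [Zh] found the leading constant for certain polydiscs. Volume estimates do not detect a splitting, since the disconnected set $\{f(f-1)=0\}$ can be as evenly spread as $\{f=0\}$.

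The closest topological work is Gayet's. He showed that in a fixed smoothly bounded domain the expected Betti numbers of the zero set, other than the middle one, are $o(N^m)$ [G]. Ancona and Gayet [AG] bounded the injectivity radius, diameter and spectral gap of the whole projective hypersurface. That hypersurface is always connected. To our knowledge, the probability that its part in a ball is connected has not been estimated.

The Gaussian random SU($m+1$) polynomial of degree $N$ is
$$\psi_N(z)=\sum_{|j|\le N}\alpha_j\sqrt{\tbinom Nj}\,z^j,\qquad z\in\mathbb C^m,$$
where the $\alpha_j$ are independent standard complex Gaussians. To treat all scales together, we take a real number $0<n\le N$ and put
$$F(z)=\psi_N\big(\sqrt{n/N}\,z\big),\qquad\text{or}\qquad F(z)=\sum_j\alpha_j\frac{(\sqrt n\,z)^j}{\sqrt{j!}}\quad\text{if }N=\infty. \tag{1}$$
Thus $n=N$ gives $\psi_N$ itself, and $N=\infty$ gives the rescaled flat function.

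Let $Z=\{F=0\}$, let $B(a,t)$ be the open Euclidean ball, and write $B_t=B(0,t)$. Let $Y_1,\dots,Y_K$ be the connected components of $Z\cap B_R$ that meet $B_r$, in decreasing order of their volume in $B_r$. Put
$$K_{r,R}=K,\qquad V_{r,R}=\frac{(m-1)!}{\pi^{m-1}r^{2m-2}}\sum_{i\ge2}\operatorname{vol}(Y_i\cap B_r).$$
So $V_{r,R}$ is the unintegrated counting function of [Z2] with the largest component removed, normalized so that a hyperplane through $0$ counts as $1$. A splitting is the event $V_{r,R}>0$.

**Theorem 1.** *Let $m\ge2$ and $0<r<R$. There are $c,C,n_0>0$, depending only on $m,r,R$, such that for $n_0\le n\le N\le\infty$ and $0\le d\le n/2$,*
$$e^{-C(1+d)n^m}\le \operatorname{Prob}(V_{r,R}>d)\le e^{-c(1+d)n^m}.$$

The number of components obeys the same law.

**Theorem 2.** *Under the same assumptions, for all integers $2\le k\le n$,*
$$e^{-Ckn^m}\le \operatorname{Prob}(K_{r,R}\ge k)\le e^{-ckn^m}.$$

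For $\psi_N$, a splitting therefore has exponent of order $N^m$. The order $N^{m+1}$ of the hole is reached when $k$ is proportional to $N$. Theorem 1 also describes a typical splitting: for a suitable constant $d_0$,
$$\operatorname{Prob}(V_{r,R}>d_0\mid V_{r,R}>0)\le e^{-n^m}.$$

**Corollary 3.** *Let $m\ge2$.*

*(a) The zero set of $\sum\alpha_jz^j/\sqrt{j!}$ in $\mathbb C^m$ is almost surely connected.*

*(b) Let $\ell=C_m(\log N)^{1/(2m)}N^{-1/2}$ with $C_m$ large. With probability tending to $1$, in every Fubini–Study ball of radius $5\ell$ in $\mathbb CP^m$, at most one component of the zero set of $\psi_N$ meets the concentric ball of radius $\ell$.*

The condition $r<R$ cannot be dropped, because the boundary sphere may cut off a small cap.

**Theorem 4.** *Let $m\ge2$ and $R>0$. The probability that $\{\psi_N=0\}\cap B_R$ is disconnected tends to $0$ as $N\to\infty$, but it is at least $N^{-C}$ for large $N$, where $C=C(m,R)$.*

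The upper bounds compare the number of possible local factorizations of $F$ with the probability of being exponentially close to one of them. A piece of small volume is treated in Section 4, by counting its defining functions modulo units. Two pieces of large volume are treated in Section 5, by counting Taylor coefficients as in [KT]. Comparing the size of a net with a small ball probability is a standard scheme, and finite sampling of random polynomials along holomorphic discs has recently been used for hyperbolicity [KH].

We do not determine the leading constants, or the exact order in Theorem 4. We expect Theorems 1 and 2 to have analogues for positive line bundles, but our proofs use the explicit basis in (1).

Constants $c,C>0$ may change from line to line. They depend only on $m$, the radii, and parameters declared fixed, and $n$ is always assumed larger than such a constant. Upper bounds hold for outer probability and lower bounds for inner probability. A *hypersurface* of an open set is a closed analytic subset of pure codimension one. We use the following standard facts.

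- **(A)** [Ch] A hypersurface of $B(a,t)$ containing $a$ has volume at least $ct^{2m-2}$ (Lelong). The volume of a hypersurface is the sum of the volumes, with multiplicity, of its projections to the coordinate hyperplanes (Wirtinger). The measure $\Delta\log|f|$ is $2\pi$ times the volume measure of the zero divisor of $f$.
- **(B)** [H] Consider plurisubharmonic (psh) functions on a ball that are uniformly bounded above, each being at least $-C$ somewhere in a fixed compact subset. They form a relatively compact set in $L^p_{\rm loc}$ for every $p<\infty$. If psh functions $u_i$ converge in $L^1_{\rm loc}$ to a psh function $u$ and $z_i\to z$, then $\limsup u_i(z_i)\le u(z)$. Spherical means of a psh function are increasing and convex in the logarithm of the radius.
- **(C)** [GT, E] A function with bounded Laplacian lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$. At almost every point it has a second order Taylor expansion, given by its weak derivatives.

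## 2. SU(m+1) invariance

Put $\theta=n/N\in[0,1]$. Formulas at $\theta=0$ are understood as limits. Then
$$F=\sum_j\alpha_jc_jz^j,\qquad c_j^2=\frac1{j!}\prod_{i=0}^{|j|-1}(n-i\theta),\qquad \mathbb E\,F(z)\overline{F(w)}=(1+\theta\langle z,w\rangle)^{n/\theta}.$$
In particular $\mathbb E|F|^2=e^{2n\varphi}$, where
$$\varphi(z)=\varphi_\theta(z)=\frac1{2\theta}\log(1+\theta|z|^2).$$
This function is nonnegative, strictly psh, and $R$-Lipschitz on $B_R$. The law of $F$ is invariant under unitary maps of $\mathbb C^m$. The change of basis in [Z2, §2] takes the following form.

**Lemma 2.1.** *For each $a\in\mathbb C^m$ there are a holomorphic embedding $\Phi$ and a holomorphic function $h$ on $B(0,1/(1+|a|))$ such that*
$$\Phi(0)=a,\qquad \varphi\circ\Phi=\varphi+\operatorname{Re}h,$$
*and $\widetilde F=e^{-nh}F\circ\Phi$ has the law of $F$. They depend only on $a$ and $\theta$, and are continuous in $\theta$. They may be precomposed with any fixed unitary map.*

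*Proof.* After a rotation, $a=(t,0,\dots,0)$ with $t\ge0$. Writing $z=(z_1,z')$, take
$$\Phi(z)=\frac{(z_1+t,\ \sqrt{1+\theta t^2}\,z')}{1-\theta tz_1},\qquad h(z)=\varphi(a)-\frac1\theta\log(1-\theta tz_1).$$
The assertions follow by comparing covariances, since
$$1+\theta\langle\Phi(z),\Phi(w)\rangle=\frac{(1+\theta t^2)(1+\theta\langle z,w\rangle)}{(1-\theta tz_1)(1-\theta t\bar w_1)}.\qquad\square$$

## 3. Large deviations of the values of F

A complex Gaussian vector in $\mathbb C^p$ with covariance $\Sigma$ has density at most $\pi^{-p}/\det\Sigma$. Hence
$$\operatorname{Prob}(\text{it lies in a given polydisc of radius }\varepsilon)\le \varepsilon^{2p}/\det\Sigma. \tag{2}$$
The first two lemmas adapt the estimates for the maximum in [Z2, §3]. By the Cauchy–Schwarz inequality,
$$\sum_{|j|=l}c_j|z^j|\le(l+1)^{m/2}\frac{(n|z|^2)^{l/2}}{\sqrt{l!}}\le(l+1)^{m/2}\,2^{-l}e^{2n|z|^2}. \tag{3}$$
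Let $\mathcal G$ be the event that $|\alpha_j|\le(n+|j|)^m$ for all $j$.

**Lemma 3.1.** *We have $\operatorname{Prob}(\mathcal G^c)\le e^{-n^{m+1}}$. On $\mathcal G$, $|F|\le n^{2m}e^{n\varphi}$ throughout $B_R$.*

*Proof.* The probability is at most $\sum_l(l+1)^me^{-(n+l)^{2m}}$, and $2m>m+1$. On $\mathcal G$, the terms with $|j|>(4R^2+1)n$ sum to at most $1$, by (3). The other terms sum to at most $Cn^{3m/2}e^{n\varphi}$, by Cauchy–Schwarz. $\square$

Let $\mathbb D_s$ denote the closed polydisc of radius $s$ about $0$.

**Lemma 3.2.** *Fix $s>0$ and $\sigma$ with $ms^2\le\frac12$ and $\sigma>m^2s^2$, and put $\nu=ns^2$. Uniformly in $\theta$ and in the deterministic polynomial $G$,*
$$\operatorname{Prob}\big(|F-G|\le3e^{-\sigma\nu+n|z|^2/2}\text{ on }\mathbb D_s\big)\le\exp\big(-(2\sigma-2m^2s^2-o(1))\nu^{m+1}\big).$$

*Proof.* There are at least $\nu^m$ indices $j$ with all $j_l<\nu$. For these, the Cauchy estimate on the torus $|z_l|^2=j_l/n$ gives
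$$|\alpha_jc_j-G_j|\le3e^{-\sigma\nu}\prod_l(en/j_l)^{j_l/2},$$
where $G_j$ is the coefficient of $z^j$ in $G$, and factors with $j_l=0$ equal $1$. Also
$$c_j^2\ge \frac{n^{|j|}(1-ms^2)^{m\nu}}{j!}\ge\frac{n^{|j|}e^{-2m^2s^2\nu}}{j!}.$$
By Stirling's formula, each such $\alpha_j$ lies in a given disc of radius $C\nu^{m/4}e^{-(\sigma-m^2s^2)\nu}$. Apply (2). $\square$

The next lemma allows the points on a line to be very close together.

**Lemma 3.3.** *There are $A,\beta,C>0$, depending only on $m$ and $R$, with the following property. Let $\Lambda$ be a translate of $An^{-1/2}\mathbb Z[i]^{m-1}$, and let $Q\le\beta n$. On each line $\{z'=b\}$, $b\in\Lambda$, take at most $Q$ points $(\zeta_{b,0},b),(\zeta_{b,1},b),\dots$ of $B_R$ with*
$$\prod_{i'<i}|\zeta_{b,i}-\zeta_{b,i'}|\ge\Gamma\quad\text{for all }i.$$
*If there are $p$ points in all, then*
$$\operatorname{Prob}\big(|F|e^{-n\varphi}\le\varepsilon\text{ at all these points}\big)\le\big(2nC^{Q}\varepsilon^2/\Gamma^2\big)^p .$$

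*Proof.* Write $F=\sum_l\gamma_lz_1^lF_l(z')$, where $\gamma_l=c_{(l,0,\dots,0)}$. The $F_l$ are independent, with covariance $(1+\theta\langle z',w'\rangle)^{(n-l\theta)/\theta}$. We have
$$(1+\theta|b|^2)(1+\theta|b'|^2)-|1+\theta\langle b,b'\rangle|^2\ge\theta|b-b'|^2 .$$
So for $|b|,|b'|<R$ the correlation of $F_l(b)$ and $F_l(b')$ is at most $e^{-c(n-l\theta)|b-b'|^2}$ in modulus.

Put $\beta=1/(4+4R^2)$ and $I=\{l:n-l\theta\ge\beta n\}$. If $A$ is large, then for $l\in I$ the correlation matrix of the $F_l(b)$ is at least $\frac12\mathrm{Id}$, by diagonal dominance. The covariance matrix of our $p$ values therefore dominates one half of the one obtained from the *independent* series
$$X_b(z_1)=\sum_{l\in I}\xi_{b,l}\,\omega_{b,l}\,z_1^l,\qquad \omega_{b,l}^2=\gamma_l^2\,\mathbb E|F_l(b)|^2,$$
where the $\xi_{b,l}$ are independent standard complex Gaussians.

Fix one of the points, $z=(\zeta,b)$ with $\zeta=\zeta_{b,i}$. The numbers $\omega_{b,l}^2|\zeta|^{2l}e^{-2n\varphi(z)}$, $l\ge0$, form a binomial distribution, or a Poisson distribution if $\theta=0$. Its mean $\mu=n|\zeta|^2/(1+\theta|z|^2)$ satisfies $\mu\le R^2n$ and $n-\theta\mu\ge4\beta n$, and its variance is at most $\mu$. By Chebyshev's inequality, some $l_0$ with $|l_0-\mu|\le\beta n$ has weight at least $1/n$. Every $l\in[l_0,l_0+Q]$ belongs to $I$ and satisfies
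$$\frac{\omega_{b,l+1}^2}{\omega_{b,l}^2}=\frac{n-l\theta}{(l+1)(1+\theta|b|^2)}\ge c .$$

The polynomial $T(z_1)=z_1^{l_0}\prod_{i'<i}(z_1-\zeta_{b,i'})=\sum t_lz_1^l$ thus satisfies
$$\|T\|^2:=\sum|t_l/\omega_{b,l}|^2\le C^Q\omega_{b,l_0}^{-2}.$$
It vanishes at the earlier points of the line. So the conditional variance of $X_b(\zeta)$, given the values at those points, is at least
$$|T(\zeta)|^2/\|T\|^2\ge C^{-Q}\Gamma^2n^{-1}e^{2n\varphi(z)}.$$
A covariance determinant is the product of the successive conditional variances, so (2) gives the result. $\square$

## 4. First key lemma: a piece of small volume

The goal of this section is Lemma 4.4. We begin with a classical estimate for the Poincaré–Lelong equation, for which we include a proof.

**Lemma 4.1.** *Fix $\rho<\rho'$. If $Y$ is a hypersurface of $B_{\rho'}$ of volume $v$, there is a holomorphic function $f$ on $B_\rho$ whose zero divisor is $Y\cap B_\rho$, with multiplicity one, and $\int_{B_\rho}\big|\log|f|\big|\le Cv$.*

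*Proof.* The second Cousin problem on the ball provides a defining function $f_0$ of $Y$. Put $u=\log|f_0|$. Each $\partial_i\bar\partial_ju$ is a measure of total variation at most $Cv$. Let $G$ be the Newtonian potential of $\Delta u$. Then $\|G\|_{L^1(B_{\rho'})}\le Cv$, and $H=u-G$ is harmonic. For a fixed radial mollifier $\chi$ with small support,
$$\partial_i\bar\partial_jH=(\partial_i\bar\partial_ju)*\chi-G*\partial_i\bar\partial_j\chi=O(v)\quad\text{on }B_\rho.$$

Expand $H=\sum H_{p,q}$ in harmonic polynomials of bidegree $(p,q)$. These are orthogonal in $L^2(B_\rho)$, and the operator $\sum z_i\bar z_j\partial_i\bar\partial_j$ multiplies $H_{p,q}$ by $pq$. So the pluriharmonic function $H_0=\sum_{pq=0}H_{p,q}$ satisfies $\|H-H_0\|_{L^2(B_\rho)}\le Cv$. Write $H_0=\operatorname{Re}g$ with $g$ holomorphic, and take $f=f_0e^{-g}$. $\square$

Approximating all bounded holomorphic functions to accuracy $e^{-L}$ on a smaller ball takes a net whose logarithmic size has order $L^{m+1}$ [KT]. If only the zeros matter, one power of $L$ can be saved.

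**Lemma 4.2.** *Let $\mathcal F$ be any set of holomorphic functions on $B(p,12)$ with $f(p)=1$ and $|f|\le T$. For each integer $L\ge1$ there is a subset $\mathcal F'\subset\mathcal F$ with at most $(3T)^{2L^m}$ elements such that each $f\in\mathcal F$ admits $g\in\mathcal F'$ with*
$$|f|\le3|g|+6Te^{-L}\quad\text{on }B(p,4).$$

*Proof.* Let $\mathcal A$ be the algebra of bounded holomorphic functions on $B(p,12)$ modulo those vanishing to order $L$ at $p$. Its complex dimension is at most $L^m$. Let $\mathcal U\subset\mathcal A$ be the image of the open unit ball for the supremum norm. It is a bounded open set.

Multiplication by $f\in\mathcal F$ is unipotent on $\mathcal A$, so it preserves Lebesgue measure. Each set $f\cdot(1+\frac12\mathcal U)$ therefore has the volume of $\frac12\mathcal U$, and it lies in $\frac32T\mathcal U$. Choose a maximal family $\mathcal F'$ for which these sets are disjoint. Comparing volumes gives the bound on its size.

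By maximality, for $f\in\mathcal F$ there are $g\in\mathcal F'$ and holomorphic $u,v$ with $|u-1|,|v-1|<\frac12$ such that $fu-gv$ vanishes to order $L$ at $p$. The Schwarz lemma gives $|fu-gv|\le3T\,3^{-L}$ on $B(p,4)$, and the claim follows. $\square$

**Lemma 4.3.** *There are $c_1,C_1>0$, depending only on $m$ and $R$, with the following property. Let $0<s\le1$, $B(a,15s)\subset B_R$, $0<D\le M$ and $M\ge1$. Let $L$ be an integer with*
$$C_1\Big(\frac{M^2}{D}\log\frac{2n}{Ls}+\log n\Big)\le L\le n. \tag{4}$$
*Consider the event that $\mathcal G$ holds and $Z$ contains a hypersurface $Y$ of $B(a,15s)$ with*
$$\operatorname{vol}(Y\cap B(a,s))\ge Ds^{2m-2},\qquad\operatorname{vol}(Y)\le Ms^{2m-2}.$$
*Its probability is at most $\exp\big(C_1ML^m-c_1DL(ns^2)^{m-1}\big)$.*

*Proof.* We use the coordinate $w$ given by $z=a+sw$. The constants $c,C$ in this proof do not depend on $C_1$.

*Step 1: a finite list of functions.* By Lemma 4.1, $Y$ has a defining function $f$ on $|w|<14$ with $\|\log|f|\|_{L^1}\le CM$. Then $|f|\le e^{CM}$ on $|w|<13$, and $|f|\ge e^{-CM}$ at some point with $|w|<\frac12$. By the Cauchy estimates, $|f(p)|\ge\frac12e^{-CM}$ at a point $p$ of a deterministic net of the unit ball having at most $e^{C'M}$ points. Divide $f$ by $f(p)$. The bounds on $f$ persist with a larger $C$.

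For each $p$ in the net, apply Lemma 4.2 to the functions on $B(p,12)$ that equal $1$ at $p$, are bounded by $e^{CM}$, and have zero set of volume at least $D$ in $|w|<1$. This gives a deterministic list of at most $e^{CML^m}$ functions $g$. For one of them,
$$|f|\le e^{-L+CM}\quad\text{on }S_g=\{|w|<3:\ |g(w)|\le e^{-L}\}. \tag{5}$$

*Step 2: $F$ is small on $S_g$.* Fix $w\in S_g$, and let $\mu(t)$ be the mean of $\log|f|$ over the sphere of radius $t$ about $w$. Then $\mu(1)\ge-CM$ and $\mu(2)\le CM$. By convexity, $\mu(t)\ge-CM\log(e/t)$ for $t\le1$.

The quotient $F/f$ is holomorphic. Apply the sub-mean inequality to $\log|F/f|$ with $t=\min(1,L/(10Rn))$, and use Lemma 3.1. At our point this gives
$$\log|F/f|\le n\varphi+2m\log n+L/10+CM\log(2n/L).$$
If $C_1$ is large, then (4) and (5) imply
$$|F|e^{-n\varphi}\le e^{-3L/4}\quad\text{on }S_g. \tag{6}$$
It remains to bound the probability of (6) for a fixed $g$ in the list.

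*Step 3: lines carrying many zeros of $g$.* Let $q(b)$ be the number of distinct zeros of $g$ in $\{w'=b,\ |w|<1\}$. By (A), after permuting coordinates, $\int q\ge D/m$.

The function $u(b)=\max_{|w_1|\le2}\log|g(w_1,b)|$ is psh on $|b|<5$. It is at most $CM$, and $u(p')\ge0$. By (B) applied to $u/M$, we have $\int_{|b|<1}u^2\le CM^2$. Jensen's formula gives $q\le C(M+|u|)$ on $|b|<1$, so $\int q^2\le CM^2$. For a suitable integer $Q\le CM^2/D$ we obtain
$$\int\min(q,Q)\ge\int q-\frac1Q\int q^2\ge\frac D{2m}.$$
In the coordinate $w'$, the lattice of Lemma 3.3 has mesh $A/(s\sqrt n)$. Averaging over its translates gives one translate $\Lambda$ with
$$\sum_{b\in\Lambda}\min(q(b),Q)\ge cD(ns^2)^{m-1}. \tag{7}$$

*Step 4: points of $S_g$.* Take $b\in\Lambda$ with $q_b:=\min(q(b),Q)\ge1$. Let $P(w_1)$ be the monic polynomial whose roots are $q_b$ of the zeros on this line. Since $|P|\ge1$ for $|w_1|\ge2$, the maximum principle gives $|g(w_1,b)|\le e^{CM}|P(w_1)|$ for $|w_1|\le2$. So the lemniscate $\{|P|\le e^{-2L}\}$ on this line lies in $S_g$.

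This lemniscate has logarithmic capacity $e^{-2L/q_b}$. Hence every monic polynomial of degree $i$ has modulus at least $e^{-2Li/q_b}$ somewhere on it [R, Ch. 5]. We can therefore choose successively $\lceil q_b/8\rceil$ points $t_0,t_1,\dots$ in it with
$$\prod_{i'<i}|t_i-t_{i'}|\ge e^{-2Li/q_b}\ge e^{-L/4}.$$

Return to the coordinate $z$, and apply Lemma 3.3 with $\Gamma=s^Qe^{-L/4}$ and $\varepsilon=e^{-3L/4}$. By (4), $Q\le\beta n$ and $2nC^Q\varepsilon^2/\Gamma^2\le e^{-L/2}$. By (7), the probability of (6) is at most $\exp(-cDL(ns^2)^{m-1})$. Sum over the list. $\square$

**Lemma 4.4.** *Fix $v_0>0$ and put $\kappa=4m+5$. There is $c_2>0$ with the following property. Let $0<\eta\le1$, $0<\rho\le R-\eta$ and $v_0\le v\le c_2\eta^\kappa n$. The probability that $\mathcal G$ holds and $Z$ contains a hypersurface $Y$ of $B_{\rho+\eta}$ with*
$$\operatorname{vol}(Y\cap B_\rho)\ge v,\qquad\operatorname{vol}(Y)\le2v$$
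*is at most $\exp(-c_2\eta^\kappa vn^m)$.*

*Proof.* We take $c_2\le v_0$, so that $\eta^\kappa n\ge1$ and $\eta^6n\ge\sqrt n$. Cover $B_\rho$ by at most $C\eta^{-2m}$ balls of radius $s=\eta/15$ centered in $B_\rho$. For one of them the event of Lemma 4.3 occurs, with $D=cv\eta^2$ and $M=Cv\eta^{2-2m}$.

Put $L=\lfloor c_3\eta^6n\rfloor$. Then
$$\frac{C_1ML^m}{c_1DL(ns^2)^{m-1}}\le Cc_3^{m-1}\eta^{2m-4}.$$
Since $m\ge2$, we can fix $c_3\le 1$ so that this is at most $\frac12$. The left side of (4) is at most
$$C(v\eta^{1-4m}+\log n)\le C(c_2\eta^6n+\log n).$$
So (4) holds if $c_2$ is small.

The probability is therefore at most $C\eta^{-2m}\exp(-c\eta^{2m+6}vn^m)$. The prefactor is at most $Cn$, and the exponent has size at least $cn^{m-1}$. Decreasing $c_2$ finishes the proof. $\square$

## 5. Second key lemma: two pieces of large volume

Lemma 4.4 does not apply when both pieces have volume comparable to $n$. In that case we find a small polydisc on which the two factors together have fewer significant coefficients than $F$ has.

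Call $\lambda\in[0,1]^m$ *mixed* if it is neither $(0,\dots,0)$ nor $(1,\dots,1)$. Since $m\ge2$, a mixed $\lambda$ satisfies
$$\prod_l\lambda_l+\prod_l(1-\lambda_l)<1. \tag{8}$$
Indeed, the left side is the probability that $m$ independent coins with biases $\lambda_l$ all agree. Put
$$H_1(z)=\tfrac12\sum\lambda_l|z_l|^2,\qquad H_2(z)=\tfrac12|z|^2-H_1(z).$$

**Lemma 5.1.** *For each mixed $\lambda$ there are $\delta,s_0>0$ with the following property. Fix $0<s\le s_0$. The probability that $F=F_1F_2$, with $F_1,F_2$ holomorphic near $\mathbb D_{2s}$ and*
$$|F_i|\le e^{n(H_i+\delta s^2)}\quad\text{on }\mathbb D_{2s}\quad(i=1,2), \tag{9}$$
*is at most $e^{-cn^{m+1}}$, where $c=c(m,\lambda,s)>0$.*

*Proof.* By (8), we can choose $0<\tau\le1$ with
$$\Pi:=\prod(\lambda_l+\tau)+\prod(1-\lambda_l+\tau)<1.$$
Put $\sigma=\tau^2/16$. Choose $0<\delta<\sigma/4$ and $s_0>0$ so that
$$\sigma-\delta-m^2s_0^2>(\sigma+\delta)\Pi. \tag{10}$$

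Set $z=sw$ and $\nu=ns^2$. Write $F_1=\sum b_jw^j$, and use the norm $\|G\|=\sup_{w\in\mathbb D_1}|G(w)|e^{-\nu H_1(w)}$. For $0\le x_l\le\frac18$, the Cauchy estimate on the torus with radii $e^{x_l}|w_l|$ gives
$$\|b_jw^j\|\le e^{\delta\nu}\prod_l\exp\big(\nu\lambda_l(x_l+2x_l^2)-j_lx_l\big).$$
Take $x_l=0$ if $j_l\le(\lambda_l+\tau)\nu$, and $x_l=\tau/8$ otherwise. When $j_l=(\lambda_l+\tau)\nu+y$ with $y>0$, the $l$-th factor is at most $\exp(-\frac32\sigma\nu-\frac\tau8y)$. So the terms outside the box $\{j_l\le(\lambda_l+\tau)\nu\text{ for all }l\}$ have total norm at most
$$C\nu^me^{(\delta-3\sigma/2)\nu}\le\tfrac12e^{-\sigma\nu}.$$

The box contains $(\prod(\lambda_l+\tau)+o(1))\nu^m$ terms, each of norm at most $e^{\delta\nu}$. Round each term to accuracy $c\nu^{-m}e^{-\sigma\nu}$, which leaves $e^{(2\sigma+2\delta+o(1))\nu}$ choices for it. The result is a polynomial $G_1$ with $\|F_1-G_1\|\le e^{-\sigma\nu}$. Treat $F_2$ in the same way, with the weight $H_2$.

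We obtain a deterministic list of at most $\exp((2(\sigma+\delta)\Pi+o(1))\nu^{m+1})$ products $G_1G_2$. One of them satisfies
$$|F-G_1G_2|\le3e^{-(\sigma-\delta)\nu+n|z|^2/2}\quad\text{for }z\in\mathbb D_s.$$
Lemma 3.2 and (10) complete the proof. $\square$

By a *test* we mean a choice of a point $a$, a unitary map as in Lemma 2.1, a mixed $\lambda$, and $s\le s_0(\lambda)$ so small that $\Phi$ is defined near $\mathbb D_{2s}$. We say that $F$ *fails* the test if $\widetilde F$ has a factorization satisfying (9). By Lemmas 2.1 and 5.1, a fixed test is failed with probability at most $e^{-cn^{m+1}}$, uniformly in $\theta$. It is failed in particular if $|\widetilde F|\le1$ on $\mathbb D_{2s}$, because then $\widetilde F=\widetilde F\cdot1$ is such a factorization.

**Lemma 5.2.** *Fix $0<\rho<R$ and $\varepsilon>0$. The probability that $Z\cap B_R$ is the union of two disjoint hypersurfaces, each of volume at least $\varepsilon n$ in $B_\rho$, is at most $e^{-cn^{m+1}}$.*

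*Proof.* It suffices to find finitely many tests such that, for large $n$, every $F$ in this event and in $\mathcal G$ fails one of them.

Start with one test at $a=0$ with $\mathbb D_{2s}\subset B_\rho$. If $F$ does not fail it, then $\frac1n\log|F|$ is positive somewhere in $B_\rho$. By Lemma 3.1 and (B), this function lies in a fixed bounded subset of $L^1_{\rm loc}(B_R)$. Fix $\rho<\rho_1<\rho_2<R$. By (A), $\operatorname{vol}(Z\cap B_{\rho_2})\le Cn$.

Let $f_1$ be the defining function on $B_{\rho_1}$ that Lemma 4.1 gives for the first hypersurface. Put $f_2=F/f_1$ and $u_i=\frac1n\log|f_i|$. The $u_i$ are psh and bounded in $L^1(B_{\rho_1})$. So the triples $(\theta,u_1,u_2)$ lie in a fixed compact metrizable space, with the $L^1_{\rm loc}$ topology on functions.

Let $\mathcal L$ be the compact set of limits of such triples along sequences with $n\to\infty$. We claim that each point of $\mathcal L$ has a neighborhood and a test such that every $F$ whose triple lies in the neighborhood fails the test. This proves the lemma: finitely many of these neighborhoods cover $\mathcal L$, and their union contains all our triples once $n$ is large.

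Let $(\theta,u_1,u_2)\in\mathcal L$. Then $u_1+u_2\le\varphi_\theta$ by Lemma 3.1, and $\Delta u_i(\overline{B_\rho})\ge2\pi\varepsilon$ for $i=1,2$ by (A). We use the following consequence of (B) and of continuity in $\theta$: a strict upper bound for $u_1\circ\Phi$, $u_2\circ\Phi-\operatorname{Re}h$ or their sum, by a continuous function on a compact set, persists for nearby triples.

*Case 1: $u_1(a)+u_2(a)<\varphi(a)$ at some point $a$.* By upper semicontinuity, $(u_1+u_2)\circ\Phi-\operatorname{Re}h<0$ on $\mathbb D_{2s}$ for small $s$. Nearby triples then give $|\widetilde F|\le1$ there, which proves the claim.

*Case 2: $u_1+u_2=\varphi$ everywhere.* Put $\omega=i\partial\bar\partial\varphi$. Then $0\le i\partial\bar\partial u_1\le\omega$, so (C) applies to $u_1$.

Suppose that $i\partial\bar\partial u_1$ equals $0$ or $\omega$ at almost every point, that is, $i\partial\bar\partial u_1=1_E\,\omega$ for some set $E$. This form is closed, so $d1_E\wedge\omega=0$. Wedging with $\omega$ is injective on $1$-forms because $m\ge2$. Hence $1_E$ is constant almost everywhere, and one of the $u_i$ is pluriharmonic. This contradicts the lower bound on $\Delta u_i$.

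So there is a point $a$ where $u_1$ has a second order expansion whose Hermitian part lies between $0$ and that of $\varphi$, and equals neither. Choose the unitary map in Lemma 2.1 to diagonalize the Hermitian part of the expansion of $u_1\circ\Phi$. For some mixed $\lambda$ and some holomorphic quadratic polynomial $P$,
$$u_1\circ\Phi=\operatorname{Re}P+H_1+o(|z|^2),\qquad u_2\circ\Phi=\operatorname{Re}(h-P)+H_2+o(|z|^2).$$
Since $\delta$ depends only on $\lambda$, we can fix $s$ so small that both error terms are less than $\delta s^2$ on $\mathbb D_{2s}$. These strict inequalities persist for nearby triples. For those triples, the factors $e^{-nP}f_1\circ\Phi$ and $e^{-n(h-P)}f_2\circ\Phi$ of $\widetilde F$ satisfy (9). $\square$

## 6. Main results

**Proof of the upper bounds in Theorems 1 and 2.** Fix $r<r_1<r_2<R$, and suppose $V_{r,R}>d$. Let $Y'$ be the union of the $Y_i$ with $i$ even, and let $Y''$ be the rest of $Z\cap B_R$. Both are hypersurfaces meeting $B_r$. Because the $Y_i$ are in decreasing order, both have normalized volume at least $d/2$ in $B_r$. Together with Lelong's inequality, this shows that both have volume at least
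$$v_*=v_0(1+d)$$
in $B_{r_1}$, for a constant $v_0>0$.

Take $c_2$ from Lemma 4.4 and put $\eta_*=\frac14\min(1,r_2-r_1)$. Fix $\varepsilon>0$ so small that
$$2^{1-t}\varepsilon\le c_2(\eta_*/t^2)^\kappa\quad\text{for all integers }t\ge1. \tag{11}$$
By Lemmas 3.1 and 5.2, outside an event of probability $e^{-cn^{m+1}}$, the event $\mathcal G$ holds and one of $Y',Y''$ has volume less than $\varepsilon n$ in $B_{r_2}$. Call it $Y$. This is possible only if $v_*<\varepsilon n$.

Let $J\ge1$ be the least integer with $2^Jv_*\ge\varepsilon n$, so that $J\le C\log n$. Define
$$\rho_0=r_1,\qquad\rho_{i+1}=\rho_i+\eta_i,\qquad\eta_i=\frac{\eta_*}{(i+1)^2}+\frac{\eta_*}{(J-i)^2}\qquad(0\le i<J).$$
Then $\rho_J\le r_2$, so $\operatorname{vol}(Y\cap B_{\rho_J})<2^Jv_*$. Hence for some $i<J$,
$$\operatorname{vol}(Y\cap B_{\rho_i})\ge2^iv_*,\qquad\operatorname{vol}(Y\cap B_{\rho_{i+1}})<2^{i+1}v_* .$$
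By (11), $2^iv_*\le2^{1-(J-i)}\varepsilon n\le c_2\eta_i^\kappa n$, so Lemma 4.4 applies. Since $2^i(i+1)^{-2\kappa}\ge c$ and $1+d\le n$, we obtain
$$\operatorname{Prob}(V_{r,R}>d)\le e^{-cn^{m+1}}+\sum_{i<J}\exp\Big(-\frac{c_2\eta_*^\kappa\,2^i}{(i+1)^{2\kappa}}\,v_*n^m\Big)\le e^{-c'(1+d)n^m}.$$

If $K_{r,R}\ge k\ge2$, Lelong's inequality gives $V_{r_1,R}>ck$ for a constant $0<c\le\frac12$. So the upper bound in Theorem 2 follows. $\square$

**Proof of the lower bounds in Theorems 1 and 2.** Let $2\le k\le n$. Put $\tau=e^{-An/k}\le e^{-A}$, where $A$ is now a large constant to be chosen. We make $F$ imitate $z_1^k-\tau^k$ near the hyperplane $z_1=0$.

Write $z_1^k-\tau^k=\sum\alpha_j^*c_jz^j$, with $\alpha_j^*=0$ except for two indices. Since $c_{(k,0,\dots,0)}\ge1$, all $|\alpha_j^*|\le1$. Let
$$\mathcal I=\{j:\ j_1<2k,\ |j|\le2An\},$$
which has at most $Ckn^{m-1}$ elements. Consider the event
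$$|\alpha_j-\alpha_j^*|\le e^{-2An}\quad(j\in\mathcal I),\qquad|\alpha_j|\le(n+|j|)^m\quad(j\notin\mathcal I).$$
Its probability is at least $\frac12(ce^{-4An})^{\#\mathcal I}\ge e^{-Ckn^m}$.

By (3), $\sum_j(n+|j|)^mc_j|z^j|\le e^{C_0n}$ for $|z|\le e(R+1)$, with $C_0$ independent of $A$. On the cylinder $|z_1|\le2\tau$, $|z'|\le R$, the contributions to $F-(z_1^k-\tau^k)$ are bounded as follows:

- the indices in $\mathcal I$ contribute at most $e^{-2An}e^{C_0n}$;
- those with $j_1\ge2k$ contribute at most $(2\tau)^{2k}e^{C_0n}\le4^ne^{-2An}e^{C_0n}$, by comparison with the point $(1,z')$;
- those with $|j|>2An$ contribute at most $e^{-2An}e^{C_0n}$, by comparison with the point $ez$.

For large $A$ the total is less than $\frac12e^{-An}=\frac12\tau^k$.

The set $\{|z_1^k-\tau^k|<\frac12\tau^k\}$ consists of $k$ Jordan domains $\Omega_1,\dots,\Omega_k$ with disjoint closures in $|z_1|<2\tau$. For each $|z'|\le R$, the function $F(\cdot,z')$ has no zero on $\partial\Omega_l$. By Rouché's theorem it has exactly one zero in $\Omega_l$.

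So the $k$ sets $Z\cap B_R\cap\{z_1\in\Omega_l\}$ are open and closed in $Z\cap B_R$. Each has normalized volume at least $(1-4\tau^2/r^2)^{m-1}\ge\frac34$ in $B_r$ if $A$ is large. Therefore
$$K_{r,R}\ge k\qquad\text{and}\qquad V_{r,R}\ge\tfrac34(k-1).$$
This proves Theorem 2. For Theorem 1, take $k=\lfloor4d/3\rfloor+2$. $\square$

**Proof of Corollary 3.** (a) If the zero set is disconnected, then $K_{1,2}\ge2$ for all large $n$ in the model $N=\infty$. By Theorem 2 this has probability zero.

(b) Take an $\ell$-net of $\mathbb CP^m$ with $O(N^m)$ points. We normalize distances so that the ball of radius $t$ about the center of a unitary affine chart is $\{|z|<\tan t\}$. If the assertion fails for some ball, then in the chart centered at a nearest net point, two components of the zero set in $\{|z|<4\ell\}$ meet $\{|z|<3\ell\}$. By SU($m+1$) invariance and Theorem 2 with $n=N\ell^2$, the total probability is at most $CN^m\exp(-cC_m^{2m}\log N)$. $\square$

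**Proof of Theorem 4.** Here $n=N$ and $\theta=1$. Fix $R/2<r<R$. A component of $Z\cap B_R$ that misses $B_r$ contains a local minimum of $|z|$ on $Z$, lying in the shell $r\le|z|<R$. We count these minima with the Kac–Rice formula [AW, Ch. 6], as is done for critical points in [G].

To bound their intensity at a point $a$ of the shell, pass to $\widetilde F$ by Lemma 2.1. The function $\varrho=|\Phi|^2$ has bounded second derivatives near $0$, and $\partial\varrho(0)=\varrho_1(0)\,dz_1$ with $|\varrho_1(0)|\ge c$. Here $\varrho_l=\partial_l\varrho$. Almost surely $Z$ is smooth, and the critical points of $\varrho$ on it are the zeros of
$$W=(\widetilde F,X_2\widetilde F,\dots,X_m\widetilde F),\qquad X_l=\partial_l-(\varrho_l/\varrho_1)\partial_1 .$$
The density of $W(0)$ at $0$ is $\pi^{-m}N^{1-m}$.

Put $\xi=\partial_1\widetilde F(0)$ and $S=(\partial_i\partial_j\widetilde F(0))_{i,j\ge2}$. Then $W(0)$, $\xi$ and $S$ are independent. The variance of $\xi$ is $N$, and $S$ has $m(m-1)/2$ independent entries, each of variance at least $N(N-1)$.

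When $W(0)=0$, the zero set is a graph $z_1=-S(z',z')/(2\xi)+O(|z'|^3)$. Rotating the phase of $z'$ shows that a local minimum at $0$ forces $\|S\|\le C|\xi|$. In that case the first component of $dW(0)$ is $\xi\,dz_1$, and the others are $O(|\xi|)$ on $\{dz_1=0\}$. So the real Jacobian is at most $C|\xi|^{2m}$, and the intensity is at most
$$CN^{1-m}\,\mathbb E\big[|\xi|^{2m}(|\xi|/N)^{m(m-1)}\big]\le CN^{1-m(m-1)/2}\le C,$$
with $C$ independent of $r$. The probability of disconnection is thus at most
$$\operatorname{Prob}(K_{r,R}\ge2)+C(R-r).$$
Let $N\to\infty$, and then let $r\to R$.

For the lower bound, apply Lemma 2.1 at $a=(R,0,\dots,0)$. Near $0$, the preimage of $B_R$ under $\Phi$ is
$$2R\operatorname{Re}z_1+(1-R^2)|z_1|^2+|z'|^2<0. \tag{12}$$
Put $t=N^{-m-3}$. Require the Gaussian coefficients of $\widetilde F$ with $|j|\le2$ to lie within $t^3$ of those representing $z_1+t^2/(8R)$, and the others to be at most $(N+|j|)^m$ in modulus. This event has probability at least $N^{-C}$.

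On this event, (3) gives
$$\widetilde F=z_1+t^2/(8R)+O(N^{m+3/2}t^3)=z_1+t^2/(8R)+o(t^2)$$
on the box $|z_1|\le t$, $|z'|\le t$. By Rouché's theorem there is a zero with $z'=0$. At every zero in the box, the left side of (12) equals $|z'|^2-t^2/4+o(t^2)$. So the zero with $z'=0$ satisfies (12), and no zero on the boundary of the box does.

Hence $Z\cap B_R$ has a component inside the image of the box, and this image is disjoint from $B_{R/2}$. There is a second component unless $B_{R/2}$ is a hole, which has probability at most $e^{-cN^{m+1}}$ by [Z2]. $\square$
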